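# A SHORT CONVERGENCE PROOF FOR AN ACTIVE SET METHOD FOR $\ell_1$ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Wen, Yin, Zhang and Goldfarb for the abridged active-set algorithm FPC_AS and its first stage NMLS. Both methods minimize $\mu\|x\|_1+f(x)$, where $f$ is smooth and possibly nonconvex. We keep the original hypotheses: $f$ is bounded below on the initial level set, and $\nabla f$ is Lipschitz continuous on an enlargement of that set. For the rate, a local error bound holds and the stationary values are separated. The objective values and the iterates of NMLS then converge R-linearly. The proof compares the shrinkage direction with three trial vectors and shows that the reference value of the line search contracts toward its limit every two steps. It also covers subspace steps that do not increase the objective. Hence, under the same hypotheses, the objective values of FPC_AS and its distances to the stationary set converge R-linearly as well.

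**Key words.** $\ell_1$-minimization, shrinkage, nonmonotone line search, active set, error bound, R-linear convergence

**AMS subject classifications.** 65K05, 90C26, 90C06

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ \psi(x):=\mu\|x\|_1+f(x), \tag{1.1}$$

with $\mu>0$ and a continuously differentiable $f:\mathbb R^n\to\mathbb R$. The algorithm FPC_AS of [10] alternates between shrinkage steps, controlled by the nonmonotone line search of Zhang and Hager [12], and smooth minimization over the current support. The first stage, run alone, is called NMLS. Under boundedness and Lipschitz assumptions, Wen, Yin, Zhang and Goldfarb [11, Theorems 4.4 and 4.20] proved global convergence of NMLS and of an abridged FPC_AS. Their main rate result [11, Theorem 4.9] states that NMLS converges R-linearly if, in addition, the error bound and separation conditions of Luo and Tseng [7] hold.

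The proof in [11] estimates the objective gap at the new iterate. It uses a variational inequality for shrinkage and three results of Tseng and Yun [9]: a comparison of different shrinkage parameters, an estimate at the damped point, and a lower bound on the limiting value. A case distinction modeled on [12] then gives the rate, and the subspace stage needs a separate argument.

Later work offers other routes. Karimi, Nutini and Schmidt [3] obtain a short rate proof from a proximal Polyak–Łojasiewicz inequality, for the monotone method with a fixed step. Li and Pong [5] derive a Kurdyka–Łojasiewicz inequality from the Luo–Tseng conditions. Such inequalities give rates for the averaged line search [2, 8] and for the max-type rule [6]. These nonmonotone analyses, however, need small subgradients at the iterates, which NMLS need not produce (Remark 4.6).

The proof below makes three simplifications. First, we estimate the gap at the current iterate. All the required inequalities for shrinkage then follow by inserting three vectors into the minimization problem that defines it. Second, the level set is automatically compact, so only finitely many stationary values matter and the limiting value is identified at once. Third, a single identity describes both the averaging of the reference value and its reset after a subspace step. It gives the rate without a case distinction and treats both algorithms together. No result of [9, 11, 12] is assumed.

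Several ingredients are borrowed. Property P3 below is the argument of [3, Appendix G], and scaled trial vectors such as the one behind P2 are used, for example, in [4]. The step size bound and the telescoping in subsection 4.1 are the standard ones of [9, 12]. Bounding the gap by neighboring decrements of the reference value also occurs in [8, Lemma 3.5]. What we add is the arrangement that makes the remaining machinery unnecessary, and the rate for the two-stage method, which is not in [11].

Section 2 proves the three inequalities for shrinkage, and section 3 states the algorithm. Global convergence is proved in subsection 4.1 and the R-linear rate in subsection 4.2. Subsection 4.3 records a consequence for the active set.

## 2. Properties of shrinkage

Let $g=\nabla f$ and let $\|\cdot\|$ be the Euclidean norm. We model the change of $\psi$ at $x$ by

$$m_x(s):=g(x)^\top s+\mu\|x+s\|_1-\mu\|x\|_1 .$$

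This function is convex and $m_x(0)=0$, so $m_x(ts)\le t\,m_x(s)$ for $t\in[0,1]$. If $g$ is $L$-Lipschitz on the segment $[x,x+s]$, Taylor's formula for $f$ gives

$$|\psi(x+s)-\psi(x)-m_x(s)|\le \tfrac L2\|s\|^2. \tag{2.1}$$

With $\mathcal S(y,\nu)_i:=\operatorname{sgn}(y_i)\max\{|y_i|-\nu,0\}$, the shrinkage direction for $\lambda>0$ is

$$d^{(\lambda)}(x):=\mathcal S(x-\lambda g(x),\mu\lambda)-x=\arg\min_s\Big\{m_x(s)+\frac{\|s\|^2}{2\lambda}\Big\}. \tag{2.2}$$

The minimizer is zero exactly when $0\in\partial m_x(0)$, that is, when $x$ is stationary for (1.1). Thus the stationary set $X^*$ is the zero set of the continuous map $d^{(1)}$, and it is closed.

**Lemma 2.1.** *Let $x\in\mathbb R^n$, $\lambda>0$, $d=d^{(\lambda)}(x)$ and $\Delta=m_x(d)$. Then $\Delta\le0$, and the following hold.*

**P1.** $\|d\|^2\le 2\lambda|\Delta|$.

**P2.** $\|d^{(\nu)}(x)\|^2\le 4\nu\max\{1,2\nu/\lambda\}\,|\Delta|$ *for every $\nu>0$.*

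**P3.** $\psi(x)-\psi(p)\le|\Delta|+\frac12(L+1/\lambda)\|p-x\|^2$ *if $g$ is $L$-Lipschitz on $[x,p]$.*

*Proof.* By (2.2), every $s$ satisfies

$$-\Delta\ \ge\ \frac{\|d\|^2}{2\lambda}-m_x(s)-\frac{\|s\|^2}{2\lambda}. \tag{2.3}$$

1) The choice $s=0$ gives $\Delta\le0$ and P1.

2) Let $e=d^{(\nu)}(x)$ and $t=\min\{1,\lambda/(2\nu)\}$, and choose $s=te$. By convexity and part 1) with parameter $\nu$, we have $-m_x(te)\ge t\|e\|^2/(2\nu)$. Hence

$$|\Delta|\ge\frac t2\Big(\frac1\nu-\frac t\lambda\Big)\|e\|^2\ge\frac{t}{4\nu}\|e\|^2,$$

which is P2.

3) Choose $s=p-x$. By (2.1), $-m_x(s)\ge\psi(x)-\psi(p)-\frac L2\|s\|^2$, and P3 follows. □

## 3. The active-set algorithm

The second stage starts from a point $y$ and works on the set

$$\Omega(y):=\{x:\ x_iy_i\ge0\text{ if }y_i\ne0,\ \ x_i=0\text{ if }y_i=0\}.$$

On this set $\psi$ coincides with the smooth function $\mu\operatorname{sgn}(y)^\top x+f(x)$. As in [11, Condition 3.1], the inner solver is required to stay in $\Omega(y)$ and never to increase that function. Its output $x$ therefore satisfies $\psi(x)\le\psi(y)$, which is all that we use.

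**Algorithm 1 (FPC_AS).** Fix $x^0$, $\alpha_\rho>0$, $\rho,\sigma,\eta\in(0,1)$ and $0<\lambda_m<\lambda_M$. Put $C_0=\psi(x^0)$ and $Q_0=1$. For $k=0,1,\dots$:

1. Pick $\lambda_k\in[\lambda_m,\lambda_M]$, and let $d^k=d^{(\lambda_k)}(x^k)$ and $\Delta_k=m_{x^k}(d^k)$.
2. Let $\alpha_k$ be the first number $\alpha$ in the list $\alpha_\rho,\alpha_\rho\rho,\alpha_\rho\rho^2,\dots$ with
$$\psi(x^k+\alpha d^k)\le C_k+\sigma\alpha\Delta_k, \tag{3.1}$$
and put $y^k=x^k+\alpha_kd^k$.
3. Perform one of the following updates.
   - *(NMLS)* Set $x^{k+1}=y^k$, $Q_{k+1}=\eta Q_k+1$ and $C_{k+1}=(\eta Q_kC_k+\psi(x^{k+1}))/Q_{k+1}$.
   - *(Sub)* Obtain $x^{k+1}$ by subspace optimization from $y^k$, and set $Q_{k+1}=1$ and $C_{k+1}=\psi(x^{k+1})$.

Algorithm NMLS always takes the first update. For either update,

$$C_k-\psi(x^{k+1})=Q_{k+1}(C_k-C_{k+1}),\qquad 1\le Q_{k+1}\le q:=\frac1{1-\eta}. \tag{3.2}$$

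The identity is a rearrangement of step 3. The bound follows by induction, since $\eta q+1=q$.

**Remark 3.1.** We allow any rule for choosing the update, in particular the switching tests of [11]. When a subspace step is taken, [11] gives $y^k$ its own index, so our sequence is a subsequence of theirs. For NMLS the two sequences are identical. A run that stops at a stationary point can be continued with null steps, so we treat all runs as infinite.

## 4. Convergence analysis

We first show that each iteration lowers $C_k$ by at least a fixed multiple of $|\Delta_k|$. We then show that $|\Delta_k|$ eventually controls the objective gap.

### 4.1. Global convergence

The following is Assumption 4.1 of [11].

**Assumption 4.1.** *Let $\mathcal L:=\{x:\psi(x)\le\psi(x^0)\}$.*

1. *$f$ is bounded below on $\mathcal L$, and $\varpi:=\sup_k\|d^k\|$ is finite.*
2. *For some $L>0$, $g$ is $L$-Lipschitz on $\widetilde{\mathcal L}:=\{x:\operatorname{dist}(x,\mathcal L)\le\varpi\}$.*

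(In [11] the Lipschitz inequality is printed for the set $\{f\le f(x^0)\}$, but the property is assumed and used on $\widetilde{\mathcal L}$.) The set $\mathcal L$ is compact, because it is closed and $\mu\|x\|_1\le\psi(x^0)-\inf_{\mathcal L}f$ on it.

**Lemma 4.2.** *Under Assumption 4.1, every line search terminates with*

$$\alpha_k\ge\tilde\alpha:=\min\Big\{\alpha_\rho,\ \rho,\ \frac{\rho(1-\sigma)}{L\lambda_M}\Big\}.$$

*Moreover, with $c:=\sigma\tilde\alpha$, for all $k$ we have $\psi(x^k)\le C_k\le C_0$ and*

$$c|\Delta_k|\le C_k-\psi(x^{k+1})\le q\,(C_k-C_{k+1}). \tag{4.1}$$

*Proof.* Suppose that $\psi(x^k)\le C_k\le C_0$, as is true for $k=0$. Then $x^k\in\mathcal L$ and $[x^k,x^k+d^k]\subset\widetilde{\mathcal L}$. For $\alpha\in(0,1]$, (2.1), convexity and P1 give

$$\psi(x^k+\alpha d^k)\le\psi(x^k)+\alpha\Delta_k+\tfrac L2\alpha^2\|d^k\|^2\le C_k-\alpha(1-\alpha L\lambda_M)|\Delta_k| .$$

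So (3.1) holds for every positive $\alpha\le\min\{1,(1-\sigma)/(L\lambda_M)\}$, and backtracking stops with $\alpha_k\ge\tilde\alpha$. It follows that $\psi(x^{k+1})\le\psi(y^k)\le C_k-c|\Delta_k|$. Now (3.2) yields both (4.1) and $\psi(x^{k+1})\le C_{k+1}\le C_k$, which completes the induction. □

**Theorem 4.3** (Global convergence). *Under Assumption 4.1, the values $C_k$ of Algorithm 1 decrease to a finite limit $\vartheta$, and $\psi(x^k)\to\vartheta$. Furthermore, $\Delta_k\to0$, $d^k\to0$, and $d^{(\nu)}(x^k)\to0$ for every $\nu>0$.*

*Proof.* By Lemma 4.2, $C_k$ is nonincreasing and is at least $\min_{\mathcal L}\psi$, so it converges. The right side of (4.1) thus tends to zero, which gives $\psi(x^{k+1})\to\vartheta$ and $\Delta_k\to0$. The other limits follow from P1 and P2. □

This contains Theorems 4.4 and 4.20 of [11].

### 4.2. R-linear convergence

For the rate we add Assumption 4.5 of [11], which is taken from [9].

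**Assumption 4.4.** *(a) $X^*\neq\emptyset$, and for each $\upsilon\ge\min\psi$ there are $\varrho,\epsilon>0$ such that*

$$\operatorname{dist}(x,X^*)\le\varrho\|d^{(1)}(x)\|\quad\text{if }\ \psi(x)\le\upsilon\ \text{ and }\ \|d^{(1)}(x)\|\le\epsilon .$$

*(b) For some $\delta>0$, any two points of $X^*$ at distance less than $\delta$ have the same value of $\psi$.*

**Theorem 4.5** (R-linear convergence). *Let Assumptions 4.1 and 4.4 hold, let $\{x^k\}$ be generated by Algorithm 1, and let $\vartheta=\lim_k\psi(x^k)$. Then there are $\tau\in(0,1)$ and $\hat k>0$ such that*

$$\psi(x^k)-\vartheta\le\tau^{k-\hat k}\big(\psi(x^0)-\vartheta\big)\quad\text{for all }k\ge0. \tag{4.2}$$

*Moreover, $|\psi(x^k)-\vartheta|=O(\tau^k)$ and $\operatorname{dist}(x^k,X^*)=O(\tau^{k/2})$. For Algorithm NMLS, the iterates converge to a point $x^*\in X^*$, and $\|x^k-x^*\|=O(\tau^{k/2})$.*

*Proof.* 1) Let $p^k$ be a point of $X^*$ nearest to $x^k$. Since $x^k\in\mathcal L$ and $d^{(1)}(x^k)\to0$, Assumption 4.4(a) and P2 give a constant $\kappa$ such that, for large $k$,

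$$\|x^k-p^k\|^2\le\kappa|\Delta_k|\to0. \tag{4.3}$$

Thus $\{p^k\}$ is bounded, and $\psi(p^k)\to\vartheta$ because $\psi$ is uniformly continuous on bounded sets. A bounded set is covered by finitely many sets of diameter less than $\delta$. By Assumption 4.4(b), the sequence $\psi(p^k)$ therefore takes only finitely many values, so it equals $\vartheta$ for large $k$.

For large $k$, (4.3) also gives $\|x^k-p^k\|\le\varpi$ (if $\varpi=0$, then $\Delta_k=0$), so $[x^k,p^k]\subset\widetilde{\mathcal L}$. Hence P3 and (4.3) give an index $k_0$ such that, with $\beta:=1+\frac\kappa2(L+1/\lambda_m)$,

$$\psi(x^k)-\vartheta\le\beta|\Delta_k|\quad\text{for }k\ge k_0. \tag{4.4}$$

2) Let $M:=q(1+\beta/c)>1$. For $k\ge k_0$, use (4.1) at index $k$, and (4.4) and (4.1) at index $k+1$:

$$\begin{aligned}
C_k-\vartheta&=\big(C_k-\psi(x^{k+1})\big)+\big(\psi(x^{k+1})-\vartheta\big)\\
&\le q(C_k-C_{k+1})+\frac{\beta q}{c}(C_{k+1}-C_{k+2})\\
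&\le M(C_k-C_{k+2}).
\end{aligned}$$

Equivalently, $C_{k+2}-\vartheta\le\tau^2(C_k-\vartheta)$ with $\tau:=\sqrt{1-1/M}$. Since $C_k$ decreases to $\vartheta$, setting $\hat k:=k_0+1$ gives

$$C_k-\vartheta\le\tau^{k-\hat k}(C_0-\vartheta)\quad\text{for all }k\ge0 .$$

(For $k\le\hat k$ this holds because $\tau^{k-\hat k}\ge1$.) As $\psi(x^k)\le C_k$ and $C_0=\psi(x^0)$, this proves (4.2).

3) By (4.1), both $c|\Delta_k|$ and $C_k-\psi(x^{k+1})$ lie between $0$ and $q(C_k-\vartheta)=O(\tau^k)$. Hence $|\psi(x^k)-\vartheta|=O(\tau^k)$. By P1 and (4.3), $\|d^k\|$ and $\operatorname{dist}(x^k,X^*)$ are $O(\tau^{k/2})$. For NMLS we have $\|x^{k+1}-x^k\|\le\alpha_\rho\|d^k\|$. Summing a geometric series shows that $x^k$ has a limit $x^*$ with $\|x^k-x^*\|=O(\tau^{k/2})$, and $x^*$ lies in the closed set $X^*$. □

For NMLS this is Theorem 4.9 of [11]. The restriction $\alpha_\rho\le1$, used in the proof there, is not needed. When subspace steps are taken we do not claim that the iterates converge, since the length of those steps is not controlled.

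**Remark 4.6.** Take $\psi(x)=|x|$, $x^0=1$, $\lambda_k=1$ and $\alpha_\rho=1/2$. Both assumptions hold, and NMLS produces $x^k=2^{-k}$, so $\partial\psi(x^k)=\{1\}$ for every $k$. The relative error condition of [8], which forces $\operatorname{dist}(0,\partial\psi(x^k))\to0$, therefore fails. Thus Theorem 4.5 does not follow by applying [5] and [8] to the iterates.

### 4.3. Identification of the active set

Let $\mathcal A(x):=\{i:x_i=0\}$ and $\mathcal A_\pm(x):=\{i\in\mathcal A(x):|g_i(x)|<\mu\}$. Once the iterates converge, finite identification can be read off from (2.2), as in [1].

**Corollary 4.7.** *Let Assumption 4.1 hold, and let the iterates of NMLS converge to $x^*$, as they do under Assumption 4.4. Then for large $k$,*

$$\mathcal A_\pm(x^*)\subseteq\mathcal A(x^k+d^k)\subseteq\mathcal A(x^*),$$

*and $x_i^{k+1}=(1-\alpha_k)x_i^k$ for each $i\in\mathcal A_\pm(x^*)$.*

*Proof.* The second inclusion holds because $x^k+d^k\to x^*$. If $i\in\mathcal A_\pm(x^*)$, then for large $k$,

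$$|x_i^k-\lambda_kg_i(x^k)|\le\lambda_k\big(|x_i^k|/\lambda_m+|g_i(x^k)|\big)<\lambda_k\mu .$$

So $d_i^k=-x_i^k$ by (2.2), which gives the other two claims. □

## 5. Conclusions

Global convergence of NMLS and FPC_AS under Assumption 4.1 follows from the decrease estimate (4.1). Adding Assumption 4.4 gives the gap estimate (4.4), and the two together contract $C_k-\vartheta$ every two steps. Because the averaging and the reset of $C_k$ obey the same identity, the subspace stage needs no separate analysis. The resulting rate applies to objective values and distances to the stationary set for both methods, and to the iterates for NMLS.
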